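# When Are the Non-stationary Kernels of Kernel Neural Operators Positive Definite?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Gibbs kernel, which supplies the trainable length scale $s(x)$ of the kernel neural operator (KNO). Its normalization is the one-dimensional one, although the KNO also applies it on two- and three-dimensional domains. We ask which length scales keep it positive definite there. In every dimension $d\ge2$, the level sets of a non-constant continuous length scale must then lie in convex quadrics, and every convex quadric occurs. A length scale bounded above and away from zero on $\mathbb R^d$ must be constant. More generally, for every normalizing exponent below $d/2$, the kernel has infinitely many negative directions unless all but countably many level sets lie in algebraic hypersurfaces of bounded degree. It follows that almost every length scale produced by the KNO's shallow network gives an indefinite kernel, provided the hidden layer is not affine on the domain.

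## 1 Introduction

Neural operators approximate maps between function spaces by composing integral operators with pointwise nonlinearities. The KNO of Lowery et al. [1] gives its kernels in closed form and evaluates the integrals by quadrature. Its most accurate kernel on most benchmarks, the neural non-stationary spectral mixture (NS-GSM) of [2], is built from

$$
k_{\alpha,s}(x,y)=\left(\frac{2s(x)s(y)}{s(x)^2+s(y)^2}\right)^{\alpha}\exp\left(-\frac{|x-y|^2}{s(x)^2+s(y)^2}\right) \tag{1}
$$

with $\alpha=1/2$. We take the formula as printed in [1], reading its $(x-y)^2$ as the squared Euclidean distance. On regular grids the KNO applies its kernels one coordinate at a time. On the triangle and the ball it applies them in the full dimension.

The universality theorems of [1] are stated for positive-definite kernels, so it is natural to ask whether (1) is one. This is guaranteed for $\alpha\ge d/2$ [3, 4]. Below that exponent a constant $s$ still gives a Gaussian, and one might expect any smooth, slowly varying $s$ to be safe.

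In this paper, we show that the constraint is geometric, and that slow variation does not remove it. For $\alpha=1/2$, the length scale $1+10^{-6}\sin x_1$ fails on $\mathbb R^2$, whereas $(1+x_1^2+2x_2^2+3x_3^2)^{1/4}$ succeeds on $\mathbb R^3$. **The hypersurfaces that can carry a level set of an admissible non-constant length scale are exactly the convex quadrics.**

### 1.1 Connections to other results

The closest results are the sufficient conditions of Gibbs [3] and of Paciorek and Schervish [4], which use the exponent $d/2$. The exponent $1/2$ also appears in high dimensions in diffusion pseudotime [5]. Zastavnyi and Porcu [6] give necessary conditions for the related Gneiting covariances. Their argument uses translation invariance, which (1) lacks. Feragen et al. [7] prove a rigidity theorem for geodesic Gaussian kernels that are positive definite at every bandwidth. We assume positivity of a single kernel, and we know of no earlier description of the admissible length scales below the exponent $d/2$.

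Our first argument turns positivity into solvability of a Dirichlet problem for the heat equation with polynomial data. This parallels the Khavinson–Shapiro problem for harmonic functions [8], where non-hyperbolic quadrics play a special role [9] and degree bounds are suggested by dimension counts [10]. We combine such a count with the standard multiplier criterion for reproducing kernels [11] and the auxiliary-function method of transcendence theory.

## 2 Gibbs Kernels

### 2.1 Real formulation

Throughout, $d\ge2$, the set $\Omega\subset\mathbb R^d$ is open and nonempty, and $s:\Omega\to(0,\infty)$ is continuous. The *negative index* of a Hermitian kernel is the supremum of the number of negative eigenvalues of its finite Gram matrices. The kernel is *positive definite* (PD) if this index is zero.

**Modulation.** For an arbitrary function $\mathbf a:\Omega\to\mathbb C^r\setminus\{0\}$, we consider

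$$
k_{\alpha,s}(x,y)\;\mathbf a(x)\cdot\overline{\mathbf a(y)}. \tag{2}
$$

The dot is always bilinear. An NS-GSM component with amplitude $a_0>0$ and phase $\varphi$ is the case $\mathbf a=a_0(\cos\varphi,\sin\varphi)$. A mixture of $Q$ components with a common length scale has $r=2Q$.

**Quadrics.** A *convex quadric* is the zero set of a nonzero convex real polynomial of degree at most two. The hypersurfaces of this kind are ellipsoids, elliptic paraboloids, cylinders over these, and one or two parallel hyperplanes.

### 2.2 Complex formulation

Let $\mathbb H=\{\operatorname{Re}t>0\}$ and $X=\mathbb C^d\times\mathbb H$. For $p=(z,t)$ and $p'=(z',t')$ in $X$, put

$$
K(p,p')=(t+\bar t')^{-\alpha}\exp\left(-\frac{(z-\bar z')\cdot(z-\bar z')}{t+\bar t'}\right).
$$

Two kernels are *equivalent* if they differ by a factor $c(p)\overline{c(p')}$ with $c$ nowhere zero. Equivalent kernels have the same negative index. Kernel (1) is equivalent to $K$ on the graph

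$$
S=\{(x,s(x)^2):x\in\Omega\}.
$$

Negative powers of $t+\bar t'$ are PD, so positivity persists when $\alpha$ increases.

**Symmetries.** For $\tau\in\mathbb R$, $\lambda>0$ and $\xi,\eta\in\mathbb R^d$, the maps sending $(z,t)$ to

$$
(z,t+i\tau),\qquad(\lambda z,\lambda^2t),\qquad(z+\xi+it\eta,t) \tag{3}
$$

preserve $K$ up to equivalence.

**Disc coordinates.** Put $\zeta=2iz/(1+t)$ and $w=(1-t)/(1+t)$, so that $|w|<1$. Define the heat polynomials $e_\gamma$ by

$$
\exp\left(\eta\cdot\zeta+\tfrac12w\,\eta\cdot\eta\right)=\sum_{\gamma\in\mathbb N_0^d}e_\gamma(\zeta,w)\frac{\eta^\gamma}{\sqrt{\gamma!}}. \tag{4}
$$

Mehler's formula reads

$$
M(p,p'):=\sum_\gamma e_\gamma(p)\overline{e_\gamma(p')}
=(1-w\bar w')^{-d/2}\exp\frac{2\zeta\cdot\bar\zeta'+\bar w'\,\zeta\cdot\zeta+w\,\bar\zeta'\cdot\bar\zeta'}{2(1-w\bar w')}. \tag{5}
$$

Substituting $1-w\bar w'=2(t+\bar t')/((1+t)(1+\bar t'))$ shows that

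$$
K\ \text{ is equivalent to }\ (1-w\bar w')^{\beta}M,\qquad\beta:=d/2-\alpha. \tag{6}
$$

## 3 Rigidity Theorems

We state three theorems and prove them in the appendices. The first covers every exponent below $d/2$ and permits finitely many negative directions.

**Theorem 3.1.** *Let $\alpha<d/2$, and suppose that (2) has finite negative index. Then there are nonzero polynomials $P_t$ of degree at most $2r$, with coefficients holomorphic in $t\in\mathbb H$, and a discrete set $E\subset\mathbb H$, such that*

$$
P_{s(x)^2}(x)=0\qquad\text{whenever }x\in\Omega\text{ and }s(x)^2\notin E.
$$

*Proof.* See Appendix A. ∎

The second covers the KNO's exponent, as well as the kernel with no prefactor.

**Theorem 3.2.** *Let $\alpha\le1/2$. Suppose that $s$ is non-constant and $k_{\alpha,s}$ is PD on $\Omega$.*

*(a) Every level set of $s$ lies in a convex quadric.*

*(b) If $\Omega=\mathbb R^d$, then $\inf s=0$ or $\sup s=\infty$.*

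*Proof.* See Appendix B. ∎

The third shows that no shape can be removed from the list in (a).

**Theorem 3.3.** *For every $\alpha\in\mathbb R$ and every convex quadric $\Gamma\subset\mathbb R^d$, there is a real-analytic $s:\mathbb R^d\to(0,\infty)$ such that $\{s=1\}=\Gamma$ and $k_{\alpha,s}$ is PD on $\mathbb R^d$.*

*Proof.* See Appendix C. ∎

## 4 Results for the KNO

### 4.1 Neural length scales

The length scales of [1] have the form

$$
s(x)=\operatorname{softplus}\Big(c_0+\sum_{j=1}^nc_j\operatorname{SELU}(\mathbf w_j\cdot x+b_j)\Big). \tag{7}
$$

Here $\operatorname{SELU}(u)$ is a positive multiple of $u$ for $u>0$ and of $e^u-1$ for $u\le0$.

**Corollary 4.1.** *Let $\alpha<d/2$ and $n\ge2$. The following holds for Lebesgue-almost every choice of weights in (7). If some $\mathbf w_j\cdot x+b_j$ is negative somewhere in $\Omega$, then (2) has infinite negative index for every $r$ and every $\mathbf a$.*

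*Proof.* See Appendix D. ∎

This applies to the Gibbs kernel in the ablation study of [1] and to each NS-GSM component, whatever its amplitude and frequency.

### 4.2 Quadrature

Consider a continuous kernel of infinite negative index, discretized by quadrature rules with positive weights and nodes that become dense in $\Omega$. Each quadrature matrix has as many negative eigenvalues as the Gram matrix on its nodes. By continuity and eigenvalue interlacing, this number tends to infinity.

None of this contradicts the experiments of [1], since a KNO layer can use an indefinite kernel. Where positivity is wanted, the exponent $d/2$ restores it with no additional parameters.

## 5 Conclusion

We determined the possible level sets of a length scale that makes the KNO's Gibbs kernel positive definite, in every dimension $d\ge2$. Generic neural length scales violate even the weaker algebraic condition of Theorem 3.1.

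Some questions remain open. We do not classify the families of convex quadrics that are admissible together, or decide whether convexity is necessary for $1/2<\alpha<d/2$. Mixtures whose components have different length scales, including the two-component NS-GSM of [1], are covered only component by component. We also give no lower bound on the size of the negative eigenvalues.

## Appendix A: Algebraic Level Sets

We use basic facts about analytic sets [12]. We also use Radó's theorem: a continuous function on a domain in $\mathbb C^n$ that is holomorphic off its zero set is holomorphic.

A subset of $X$ *contains $m$ sheets* if, in some linear coordinates $(y_1,y')$ on $\mathbb C^d$, it contains $m$ disjoint holomorphic graphs $y_1=\phi_\nu(y',t)$ over a common nonempty open set.

**Proof of Theorem 3.1.** Regard $\mathbf a$ as a function on $S$, and define

$$
\mathcal M=\{G:X\to\mathbb C^r\text{ holomorphic}:\ \mathbf a\cdot G=0\text{ on }S\},
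$$

$$
V=\{p\in X:\text{ the vectors }G(p),\ G\in\mathcal M,\text{ do not span }\mathbb C^r\}.
$$

The set $V$ contains $S$. It is analytic, being the common zero set of a family of determinants. By Lemma A.2 it does not contain $2r+1$ sheets, so $V\ne X$.

Write $V=W\cup V'$, where $W$ is the union of the components of codimension one and $V'$ has codimension at least two. The set $V'$ is a countable union of complex submanifolds of codimension at least two. Its real points therefore lie in countably many real submanifolds of dimension $d-1$, and their projection to $\mathbb R^d$ is null. Hence $(x,s(x)^2)\in W$ for almost every $x$, and $S\subset W$ by continuity. Lemma A.3, applied to $W$, completes the proof. ∎

For the next two lemmas, we use (6) and absorb the equivalence factor into $\mathbf a$. This changes neither $\mathcal M$ nor $V$. Both lemmas remain valid after moving $S$ by the symmetries (3). Let $\iota$ be the negative index, and write $(1-\rho)^{-\beta}=\sum_kc_k\rho^k$.

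**Lemma A.1.** *Let $\mathscr H=\ell^2(\mathbb N_0^d;\mathbb C^r)\oplus\ell^2(\mathbb N_0)^\iota$. There are holomorphic maps $g_1,\dots,g_\iota:X\to\mathbb C^r$ and a bounded operator $T$ on $\mathscr H$ such that the functions*

$$
Jv=\sum_\gamma e_\gamma v_\gamma+\sum_{i=1}^{\iota}g_i\sum_k\sqrt{c_k}\,w^kv_{i,k}
$$

*satisfy $J(Tv)-w\,Jv\in\mathcal M$ for every $v\in\mathscr H$.*

*Proof.* The kernel defines a Hermitian form $[\cdot,\cdot]$ on finitely supported measures on $S$. Choose $\mu_1,\dots,\mu_\iota$ with $[\mu_i,\mu_j]=-\delta_{ij}$. By maximality, the form is nonnegative on their orthogonal complement. Thus

$$
[\mu,\mu]+\sum_i|[\mu,\mu_i]|^2\ge0\qquad\text{for all }\mu.
$$

We have $[\delta_p,\mu_i]=\mathbf a(p)\cdot g_i(p)$, where $g_i$ is a finite sum of kernel sections with vector coefficients.

Let $R$ be the Gram kernel of the functionals $\Lambda_pv=\mathbf a(p)\cdot Jv(p)$, $p\in S$. The last inequality says that $(1-w\bar w')^\beta R$ is PD.

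Put $b=\min(\beta,1)>0$. Since $c_k/c_{k-1}=(\beta+k-1)/k\ge b$, the series $(1-b\rho)(1-\rho)^{-\beta}$ has nonnegative coefficients. By the Schur product theorem, $(1-bw\bar w')R$ is PD. Therefore $\Lambda_p\mapsto w(p)\Lambda_p$ extends to an operator of norm at most $b^{-1/2}$ on $\mathscr H^*$. Take $T$ to be its transpose. ∎

**Lemma A.2.** *The set $V$ does not contain $m=2r+1$ sheets.*

*Proof.* Suppose that it does. Shrink the base so that the span of the vectors $G(p)$ has constant dimension along each sheet. After shrinking again, the $\nu$th sheet carries a nowhere-zero holomorphic vector $\mathbf a_\nu$ that annihilates every $G\in\mathcal M$. Choosing a generic $\mathbf e\in\mathbb C^r$ and shrinking once more, we normalize $\mathbf a_\nu\cdot\mathbf e=1$.

By (3), we may assume that the base contains a point with $t=1$. Multiply the coordinates $y$ by $2i/(1+t)$, so that they become linear coordinates for $\zeta$. The sheets are then graphs $y_1=\phi_\nu(y',w)$ over a neighborhood of a closed polydisc centered at some $(y_0',0)$. Below, $N$ is large and the constants $C$ do not depend on it.

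**Extension of polynomials.** For $\eta\in\mathbb C^d$, let $v(\eta)\in\mathscr H$ have coordinates $v_\gamma=\mathbf e\,\eta^\gamma/\sqrt{\gamma!}$ and $v_{i,k}=0$. Put

$$
\Psi(\eta)=\exp\left(-\tfrac12(\eta\cdot\eta)T\right)v(\eta).
$$

This function is entire, with $\|\Psi(\eta)\|\le Ce^{C|\eta|^2}$. By (4) and Lemma A.1,

$$
\mathbf a\cdot J\Psi(\eta)=(\mathbf a\cdot\mathbf e)\,e^{\eta\cdot\zeta}\quad\text{on }S.
$$

Introduce dual coordinates $\theta$ by $\theta\cdot y=\eta\cdot\zeta$, and define a linear map on polynomials by

$$
\Phi(y^\gamma w^j)=T^j\partial_\theta^\gamma\Psi\big|_{\theta=0}.
$$

Then $F\mathbf e-J\Phi F\in\mathcal M$ for every polynomial $F(y,w)$. Hence

$$
F=\mathbf a_\nu\cdot J\Phi F\quad\text{on the $\nu$th sheet}. \tag{8}
$$

Cauchy's estimate at radius $\sqrt N$ gives

$$
\|\Phi(y^\gamma w^j)\|\le C^NN^{|\gamma|/2}\qquad(|\gamma|,j\le N). \tag{9}
$$

**An auxiliary polynomial.** The number of monomials $y^\gamma w^j$ with $\gamma_1<m$ and $|\gamma|+2j\le N$ is $(m/2+o(1))N^d/d!$. Fix $0<\delta<1$ with $r(1+\delta)^d<m/2$, and put $n=\lceil(1+\delta)N\rceil$.

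We require the coordinates of $\Phi F$ with $|\gamma|<n$ or $k<n$ to vanish. Since $d\ge2$, the number of these linear conditions is

$$
r\binom{n+d-1}{d}+\iota n=\big(r(1+\delta)^d+o(1)\big)\frac{N^d}{d!}.
$$

So some nonzero combination $F=\sum f_{\gamma j}y^\gamma w^j$ of the above monomials satisfies them. Normalize it by $\max|f_{\gamma j}|N^{-j}=1$. Then (9) gives $\|\Phi F\|\le C^NN^{N/2}$.

**Smallness on the sheets.** By (4), $e_\gamma(\lambda\zeta,\lambda^2w)=\lambda^{|\gamma|}e_\gamma(\zeta,w)$. For bounded $\zeta$ and $|w|\le1/N$, formula (5) therefore gives

$$
\sum_{|\gamma|\ge n}|e_\gamma(\zeta,w)|^2\le(2/N)^n\sum_\gamma\big|e_\gamma(\sqrt{N/2}\,\zeta,Nw/2)\big|^2\le C^NN^{-n}.
$$

The same bound holds for $\sum_{k\ge n}c_k|w|^{2k}$. By (8) and the Cauchy–Schwarz inequality,

$$
|F|\le C^NN^{-\delta N/2}
$$

on the part of each sheet where $|w|\le1/N$.

Now $F$ has degree less than $m$ in $y_1$, and the $m$ sheets are uniformly separated. By Lagrange interpolation, its coefficients as a polynomial in $y_1$ obey the same bound. Apply Cauchy's estimates with a fixed radius in $y'$ and radius $1/N$ in $w$, and re-expand about $y'=0$ at a further cost of $C^N$. This gives

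$$
1=\max|f_{\gamma j}|N^{-j}\le C^NN^{-\delta N/2},
$$

which is false for large $N$. ∎

**Lemma A.3.** *Let $W\subset X$ be a closed analytic hypersurface that does not contain $2r+1$ sheets. There are $P_t$ and $E$ as in Theorem 3.1 such that $Z=\{(z,t):P_t(z)=0\}$ is contained in $W$ and coincides with $W$ over $\mathbb H\setminus E$. If $W$ is invariant under conjugation, then for real $t$ the polynomial $P_t$ is a multiple of a real polynomial.*

*Proof.* Since $X$ is convex, $W$ has a global reduced defining function $G$. Choose $z_0\in\mathbb R^d$ with $G(z_0,\cdot)\not\equiv0$, and let $E$ be the zero set of this function. For $v\in\mathbb C^d$ and $t\notin E$, consider the entire function

$$
f_{v,t}(\lambda)=G(z_0+\lambda v,t).
$$

It has at most $2r$ zeros, counted with multiplicity. Indeed, the substitution is a submersion for $\lambda\ne0$, so the composite is reduced. If there were more zeros, a small perturbation of $(v,t)$ would give $2r+1$ simple ones. The implicit function theorem would then give $2r+1$ sheets.

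Let $m$ be the largest number of zeros. If $m=0$, take $P_t=1$. Otherwise let $U$ be the open set of pairs $(v,t)$ with $m$ zeros. The elementary symmetric functions $\sigma_0=1,\sigma_1,\dots,\sigma_m$ of the reciprocal zeros are holomorphic on $U$. On compact subsets of $X$, the reciprocal zeros are bounded by $C/|G(z_0,t)|$.

At a boundary point of $U$ with $t\notin E$, some zero escapes to infinity, so $\sigma_m\to0$. By Radó's theorem, $\sigma_m$ extended by zero is holomorphic on $\mathbb C^d\times(\mathbb H\setminus E)$. Thus $U=\{\sigma_m\ne0\}$ is dense, and every $\sigma_k$ extends by Riemann's theorem. Each $\sigma_k$ is homogeneous of degree $k$ in $v$, hence a polynomial in $v$. The bound above shows that its coefficients are meromorphic on $\mathbb H$.

Put

$$
P_t(z)=\sum_k(-1)^k\sigma_k(z-z_0,t).
$$

The functions $f_{v,t}$ and $\lambda\mapsto P_t(z_0+\lambda v)$ have the same zeros for $(v,t)\in U$. By Hurwitz's theorem, the same holds whenever $t\notin E$.

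Multiply $P_t$ by a function of $t$ that exactly clears the poles, so that its coefficients are holomorphic and have no common zero. Then $Z$ contains no slice $\mathbb C^d\times\{t\}$. It is therefore the closure of its part over $\mathbb H\setminus E$, and $Z\subset W$.

If $W$ is invariant under conjugation, the $\sigma_k$ are real for real $(v,t)$ with $t\notin E$. This gives the last assertion off $E$, and continuity gives it on $E$. ∎

## Appendix B: Convexity

**Proof of Theorem 3.2.** We may increase $\alpha$ to $1/2$. Apply Appendix A with $r=1$ and $\iota=0$. Now $V$ is the common zero set of all holomorphic functions vanishing on $S$, so it is invariant under conjugation.

**Continuation of positivity.** Separate the positive and negative Taylor coefficients of $(1-\rho)^\beta$. The kernel in (6) becomes

$$
\langle\Theta_+(p),\Theta_+(p')\rangle-\langle\Theta_-(p),\Theta_-(p')\rangle,
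$$

with holomorphic maps $\Theta_\pm:X\to\ell^2$. Positivity on $S$ gives a contraction $D$ with $\Theta_-=D\Theta_+$ on $S$. This identity is holomorphic, so it holds on $V$. Hence $K$ is PD on $V$.

**Absence of slices.** Suppose that $V$ contains a slice, and move it to $w=0$. By Lemma A.1, $J(Tv)=0$ on that slice. Since $e_\gamma(\zeta,0)=\zeta^\gamma/\sqrt{\gamma!}$, we get $T=0$. Choosing $v$ with $Jv=1$ gives $w=0$ on $S$, so $s$ is constant, contrary to assumption.

Thus $W=Z$ in Lemma A.3. We have obtained polynomials $P_t$ of degree at most two such that $S\subset Z$ and $K$ is PD on $Z$.

**Restriction to a plane.** Restrict $P_t$ and $K$ to the complexification of a real affine plane, with Euclidean coordinates $(z_1,z_2)$. When $P$ has degree $m\ge1$ in $z_1$, let $L(z_2,t)\not\equiv0$ be the coefficient of $z_1^m$, and put

$$
\Sigma=\{L=0\}\subset\mathbb C\times\mathbb H,\qquad
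\kappa\big((z,t),(z',t')\big)=\exp\left(-\frac{(z-\bar z')^2}{t+\bar t'}\right).
$$

Lemmas B.1 and B.2 below use this notation.

**Part (a).** Fix $t_0>0$ and normalize $P_{t_0}$ to be real. Suppose that its quadratic part is indefinite. On a suitable plane,

$$
P_{t_0}=\ell_1\ell_2-c,
$$

where $\ell_1,\ell_2$ are real affine functions with independent linear parts.

Choose coordinates with $\ell_1=z_2$. Then $(0,t_0)\in\Sigma$, whether $m=1$ or $m=2$. By Lemma B.2, every $P_t$ is constant on $\{\ell_1=0\}$. The same argument applies to $\{\ell_2=0\}$. These lines meet, so

$$
P_t=\lambda(t)\big(z_2\ell_2(z)-q(t)\big),
$$

where $\lambda\not\equiv0$ is holomorphic and $q$ is meromorphic.

There is a sequence $t_n=\varepsilon_n+i\tau_n\to i\tau$ along which $q$ is bounded and $\lambda\ne0$. Otherwise $1/q$ would tend to zero at every point of the imaginary axis, and would vanish identically by Schwarz reflection.

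Let $p_n,p_n'\in Z$ be the points with $t=t_n$ and with $z_2=1$ and $z_2=1+\sqrt{\varepsilon_n}$, respectively. Their first coordinates differ by $O(\sqrt{\varepsilon_n})$. Along a subsequence, Lemma B.1 applies with $\omega_*=(1,i\tau)$ and $h=(h_1,1)$.

For real $t>0$, the point $\omega=(0,t)$ lies in $\Sigma$. It satisfies $\kappa(\omega,\omega)=1$ and $\kappa(\omega,\omega_*)=\kappa_t:=e^{-1/(t-i\tau)}$. The Cauchy–Schwarz inequality for $\langle u_n-\mu_n(\omega),u_n'\rangle$ gives

$$
\big|e^{-\bar h_1^2/2}\big|\,\big|e^{-1/2}-\kappa_t\big|\le C\,(2-2\operatorname{Re}\kappa_t)^{1/2},
$$

with $C$ independent of $t$. Letting $t\to\infty$ yields $e^{-1/2}=1$, a contradiction. Hence $P_{t_0}$ or $-P_{t_0}$ is convex.

**Part (b).** Suppose that $0<\inf s\le\sup s<\infty$. Choose real points $x,y$ with $s(x)\ne s(y)$ and $P_1(x)\ne0$. Take a plane in which the line through them is $\{z_2=0\}$.

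The function $P_t(z_1,0)$ depends on $z_1$. Otherwise it would be a holomorphic function of $t$ vanishing on an interval of values of $s^2$, contrary to $P_1(x)\ne0$.

Let $z_1\to\infty$ along a real sequence on which $s^2\to t_0\in(0,\infty)$. Dividing $P_{s^2}(z_1,0)=0$ by $z_1^m$ gives $(0,t_0)\in\Sigma$. This contradicts Lemma B.2. ∎

**Lemma B.1.** *Let $x\in\mathbb R$, and let $p_n=(z_{1,n},x,t_n)\in Z$ with $t_n=\varepsilon_n+i\tau_n\to i\tau$. Suppose that $p_n'=p_n+(\sqrt{\varepsilon_n}\,h^{(n)},0)\in Z$, where $h^{(n)}\to h\in\mathbb C^2$. Put $\omega_*=(x,i\tau)$. Then there are unit vectors $u_n$, bounded vectors $u_n'$, and vectors $\mu_n(\omega)$ for $\omega\in\Sigma$, in Hilbert spaces depending on $n$, such that*

$$
\begin{aligned}
\langle\mu_n(\omega),\mu_n(\omega')\rangle&\to\kappa(\omega,\omega'),&
\langle\mu_n(\omega),u_n\rangle&\to\kappa(\omega,\omega_*),\\
\langle\mu_n(\omega),u_n'\rangle&\to e^{-\bar h_1^2/2}\kappa(\omega,\omega_*),&
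\langle u_n,u_n'\rangle&\to e^{-(\bar h_1^2+\bar h_2^2)/2}.
\end{aligned}
$$

*Proof.* Write $\varepsilon=\varepsilon_n$ and $z_{1,n}=\xi_n+i\varepsilon\eta_n$ with $\xi_n,\eta_n$ real. Apply the symmetry

$$
(z_1,z_2,t)\mapsto(z_1-\xi_n-i\eta_n\theta,\ z_2-x,\ \theta),\qquad\theta=t-i\tau_n.
$$

It sends $p_n$ to $(0,0,\varepsilon)$ and $p_n'$ to $(\sqrt\varepsilon\,h^{(n)},\varepsilon)$. The kernel $K$ is PD on the image $Z_n$ of $Z$, so $K(p,p')=\langle k_p,k_{p'}\rangle$ there. Let $u_n$ and $u_n'$ be $(2\varepsilon)^{1/4}$ times the vectors at these two points. The assertions about $u_n,u_n'$ alone follow from the formula for $K$.

**Construction of $\mu_n$.** Fix $\omega\in\Sigma$. For real $\eta$ with $|\eta+\eta_n|\ge\varepsilon^{-1/4}$, consider the equation

$$
P_t\big(\xi_n+i(\eta+\eta_n)\theta,\ z\big)=0
$$

in $(z,t)$ near $\omega$. The first argument has imaginary part $(\eta+\eta_n)\operatorname{Re}t$, so it tends to infinity uniformly. After division by its $m$th power, the left side converges uniformly to $L$.

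Apply Rouché's theorem on a complex line through $\omega$ that is not contained in $\Sigma$. It gives solutions $\omega_{n,\eta}=(z,t)$ that tend to $\omega$ uniformly in $\eta$. Choose them measurably in $\eta$. Then $(i\eta\theta,z-x,\theta)\in Z_n$, and we define

$$
v_\eta=\sqrt{\theta/\pi}\;e^{-\theta\eta^2}k_{(i\eta\theta,\,z-x,\,\theta)},\qquad
\mu_n(\omega)=(2\varepsilon)^{1/4}\int_{|\eta+\eta_n|\ge\varepsilon^{-1/4}}e^{-\varepsilon\eta^2}v_\eta\,d\eta.
$$

**Limits.** Mark the corresponding objects for $\omega'$ with primes. Direct substitution gives

$$
\langle v_\eta,v'_{\eta'}\rangle=\frac{\sqrt\chi}{\pi}\,e^{-\chi(\eta-\eta')^2}\kappa(\omega_{n,\eta},\omega'_{n,\eta'}),\qquad
\chi=\frac{\theta\bar\theta'}{\theta+\bar\theta'}.
$$

The number $\chi$ stays in a compact subset of $\mathbb H$ and converges uniformly as $n\to\infty$. Change variables to $y=\sqrt\varepsilon\,\eta$ and $\eta-\eta'$. The excluded intervals have length $O(\varepsilon^{1/4})$ in $y$, so their contribution tends to zero. Dominated convergence gives

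$$
\langle\mu_n(\omega),\mu_n(\omega')\rangle\to\sqrt{2/\pi}\int_{\mathbb R}e^{-2y^2}dy\;\kappa(\omega,\omega')=\kappa(\omega,\omega').
$$

In $\langle v_\eta,k_{(\sqrt\varepsilon h^{(n)},\varepsilon)}\rangle$, the prefactor tends to $\pi^{-1/2}$, and the factor from the second coordinate tends to $\kappa(\omega,\omega_*)$. The remaining exponent is

$$
\frac{-\theta y^2+2i\theta y\,\bar h^{(n)}_1-\varepsilon(\bar h^{(n)}_1)^2}{\theta+\varepsilon}\ \longrightarrow\ -y^2+2iy\bar h_1.
$$

Dominated convergence now gives

$$
\langle\mu_n(\omega),u_n'\rangle\to\sqrt{2/\pi}\int_{\mathbb R}e^{-2y^2+2iy\bar h_1}dy\;\kappa(\omega,\omega_*)=e^{-\bar h_1^2/2}\kappa(\omega,\omega_*).
$$

The limit for $u_n$ is the case $h^{(n)}=0$. ∎

**Lemma B.2.** *If $\omega_0=(0,t_0)\in\Sigma$ with $t_0$ real, then $P_t(z_1,0)$ is independent of $z_1$ for every $t$.*

*Proof.* Suppose not. Then $P_t(\cdot,0)$ has a root for all $t$ outside a discrete set. So Lemma B.1 applies with $x=0$, real $t_n\to0$, and $p_n'=p_n$.

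Since $\kappa(\omega_0,\omega_0)=\kappa(\omega_0,\omega_*)=1$, we have $\|\mu_n(\omega_0)-u_n\|\to0$. Pairing with $\mu_n(\omega)$ gives

$$
e^{-z^2/(t+t_0)}=e^{-z^2/t}\qquad\text{for all }\omega=(z,t)\in\Sigma.
$$

Near $\omega_0$ this forces $z=0$. The analytic curve $\Sigma$ has no isolated points, so $L(0,t)\equiv0$.

If $m=2$, then $L$ depends only on $t$, and we get $L\equiv0$. If $m=1$, then $P_t(z_1,0)$ is independent of $z_1$. Both conclusions are contradictions. ∎

## Appendix C: Admissible Length Scales

**Proof of Theorem 3.3.** We may assume that $\beta>0$. Write $\Gamma=\{x^\top Ax+b\cdot x+c=0\}$, scaled so that $0\le A\le I/2$. Put

$$
B=(I-A)^{1/2},\qquad v=-\tfrac14B^{-1}b,
$$

and fix $C\ge2|v|^2+\beta/4$. Define $t=s(x)^2$ as the positive root of

$$
C(t^2-1)=x^\top Ax+t\,(b\cdot x+c). \tag{10}
$$

The two roots have opposite signs, so $s$ is real-analytic on $\mathbb R^d$. Moreover, $\{s=1\}=\Gamma$.

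Let $u=s(y)^2$, and write $\simeq$ for equality up to a term $f(x)+f(y)$. Such a term in an exponent does not affect positivity. We have

$$
\frac{t^2+u^2}{t+u}\simeq-\frac{2tu}{t+u},\qquad
\frac{(t-u)^2}{t+u}\simeq-\frac{4tu}{t+u},\qquad
\frac{(t-u)(x-y)}{t+u}\simeq\frac{2(tx+uy)}{t+u}.
$$

Set $\tilde x=Bx+tv$ and $\tilde y=By+uv$. These identities and (10) give

$$
-\frac{|x-y|^2}{t+u}\simeq-\frac{|\tilde x-\tilde y|^2}{t+u}+\frac{2x^\top Ay+2C+(2C-4|v|^2)tu}{t+u}.
$$

Thus $k_{\alpha,s}$ is equivalent to the product of the three kernels

$$
(t+u)^{-d/2}\exp\left(-\frac{|\tilde x-\tilde y|^2}{t+u}\right),
$$

$$
\exp\frac{2x^\top Ay+(2C-\beta/2)+(2C-4|v|^2-\beta/2)tu}{t+u},
$$

$$
(t+u)^\beta\exp\frac{\beta(1+tu)}{2(t+u)}.
$$

The first is PD by (5) and (6). The second is the exponential of a PD kernel.

For the third, put $\rho=\frac{1-t}{1+t}\cdot\frac{1-u}{1+u}$. Then $\log(t+u)\simeq\log(1-\rho)$ and $\frac{1+tu}{t+u}=\frac{1+\rho}{1-\rho}$. The logarithm of the third kernel is therefore

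$$
\simeq\beta\sum_{k\ge1}\left(1-\frac1k\right)\rho^k,
$$

which is PD. ∎

The successful example in Section 1 is the case $\beta=1$, $C=1/4$, $b=0$, $c=0$ and $A=\operatorname{diag}(1,2,3)/4$. When $b=0$, the proof needs only $0\le A\le I$.

## Appendix D: Neural Length Scales

**Proof of Corollary 4.1.** Outside a null set of weights, all $c_j$ are nonzero, the $\mathbf w_j$ are pairwise linearly independent, and each $\mathbf w_j$ is linearly independent of $\sum_{k\ne j}c_k\mathbf w_k$.

Choose a ball in $\Omega$ on which all preactivations have fixed signs and the set $I$ of negative ones is nonempty. There the argument of the softplus is

$$
g(x)=\ell(x)+\sum_{j\in I}c_j'e^{\mathbf w_j\cdot x},
$$

where $c_j'\ne0$ and $\ell$ is affine, with $\nabla\ell$ a positive multiple of $\sum_{k\notin I}c_k\mathbf w_k$.

Suppose that the negative index is finite. Near a point where $\nabla g\ne0$, Theorem 3.1 shows that uncountably many level sets of $g$ are graphs of algebraic functions. By Lemma D.1, with $\mathbf w_0=0$, each is a piece of a hyperplane normal to some $\mathbf w_i-\mathbf w_j$, where $i\ne j$ lie in $I\cup\{0\}$.

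Uncountably many of these hyperplanes share a normal $\nu$. For every $e\perp\nu$, the entire function $\partial_eg$ vanishes on all of them, and hence vanishes identically. So $\nabla\ell$ and all $\mathbf w_j$ with $j\in I$ are multiples of $\nu$. This contradicts the choice of weights, both when $|I|\ge2$ and when $|I|=1$. ∎

The last lemma is classical and goes back to Liouville.

**Lemma D.1.** *Let $Y\subset\mathbb R^d$ be a connected graph of an analytic algebraic function. If finitely many functions $e^{\mathbf w_j\cdot x}$ are linearly dependent over the field $\mathbb F$ of rational functions on $Y$, then $(\mathbf w_i-\mathbf w_j)\cdot x$ is constant on $Y$ for some $i\ne j$.*

*Proof.* Take a relation with the fewest terms, and divide by one of them. This gives

$$
1+\sum_jg_je^{f_j}=0,
$$

where $g_j\in\mathbb F\setminus\{0\}$ and $f_j=(\mathbf w_j-\mathbf w_i)\cdot x$. The field $\mathbb F$ is closed under differentiation in the graph coordinates. Differentiating gives a shorter relation, which must be trivial. Hence every $g_je^{f_j}$ is constant, and both $f_j$ and $e^{f_j}$ are algebraic. If $f_j$ were non-constant, restriction to a generic line in the graph coordinates would make the exponential an algebraic function. ∎
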